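# The Limits of Coherent Representations: Sharp Thresholds for Shape and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-negative representation is coherent if each feature fires on a cluster of samples and each sample lies near the centers of its features. Gaukstad et al. (2026) train networks toward this property so that samples and features share a topology. We ask which shapes admit a coherent representation at all, using the weights of their algorithm and samples of unit length. The answer changes at the critical value $\epsilon_*=4-2\sqrt3\approx0.536$. Below it, coherence bounds the dimension of the data at the scale of the receptive fields, independently of the number of features. Above it, every compact metric space lies in a coherently represented space with arbitrarily small fields. For a circle with small fields and asymptotically rotation-invariant sample geometry, the optimal coherence is exactly $1-\pi^2/12\approx0.178$. This follows from a sharp convolution inequality attained by the hyperbolic secant. The value is too large for the known interleaving theorem to certify the circle. We give a guarantee that does apply: Fréchet variance below $1/2$ in feature space makes the data manifold a homotopy retract of the feature complex, with no Lipschitz assumption.

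## 1 Introduction

A neuron is easy to interpret when the inputs that excite it resemble one another. Head direction cells are the standard example: each prefers an arc of angles, and the population has the shape of the circle that it encodes. One would like artificial networks to organize more complicated data in the same way.

Gaukstad et al. (2026) turn this aim into a number $\epsilon$, the *coherence* of the activation matrix. They show that if a matrix is $\epsilon$-coherent and its barycentric maps are $1$-Lipschitz, then the Vietoris–Rips filtrations of its rows and columns are $\sqrt\epsilon$-interleaved. They then use a training loss to reduce $\epsilon$. The reach of this program depends on a prior question. Given the shape of the data, how small can $\epsilon$ be?

One might expect that more features with narrower fields would send $\epsilon$ to zero. However, the spread of a feature is measured in the metric that the features themselves define, and narrower fields also push the samples apart. We show that this causes an obstruction that depends on the dimension of the data and survives any increase in network width.

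### 1.1 Contributions

1. **The critical coherence.** Coherence below $4-2\sqrt3$ forces bounded dimension, and no larger threshold has this property (Theorem 3.1). No symmetry, sparsity or Lipschitz condition is assumed.
2. **The optimal circle.** We prove the sharp inequality $\|f^2*f\|_2\le\frac{\pi}{\sqrt{12}}\|f\|_2^3$ on the line, together with a two-function version. These determine the optimal coherence of a homogeneous circle, even when all features have different shapes (Theorems 4.2 and 4.4).
3. **A guarantee in the attainable range.** If the variance in feature space is below $1/2$, the features inherit the homology of the data in every degree (Theorem 5.1). Circles and tori of dimensions two and three can meet this condition.

### 1.2 Related Work

**Coherence and duality.** The closest work is Gaukstad et al. (2026), from which we take the definitions. It derives consequences of coherence but does not determine which values are attainable. It is motivated by the duality of Dowker (1952), which has been extended to bifiltrations (Vaupel & Dunn, 2023; Hellmer & Spaliński, 2024) and, in degrees zero and one, to flag complexes (Huber & Schnider, 2025). Our Theorem 5.1 is a nerve argument in the tradition of Curto & Itskov (2008).

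**Interpretability.** Sengupta et al. (2018) obtain localized fields from similarity-preserving objectives. Mencattini et al. (2026) relate monosemanticity to rate and distortion in sparse auto-encoders. Our obstruction involves no decoder or sparsity budget.

**Regularity and width.** We measure dimension by the multiplicity of covers, as in the theory of Urysohn width (Gromov, 1988). Our main lemma combines an energy decrement in the style of Frieze & Kannan (1999) with the degeneracy ordering of a graph. We keep a separate energy for each feature, which makes the bounds independent of their number.

**Sharp inequalities.** The first step of Theorem 4.2 maximizes $\int\sqrt{du\,dv}$ over monotone curves enclosing a given area. That variational problem is known (Bahn & Ehrlich, 1999; Basu et al., 2018). Its infinitesimal form is the optimality of the Wilcoxon test for logistic distributions (Hájek & Šidák, 1967). We are not aware of an earlier statement of the convolution inequality.

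## 2 Background

We write $\mathrm{VR}_t(P)$ for the complex of subsets of $P$ with diameter at most $2t$. The *multiplicity* of a cover is the largest number of members containing one point. Appendix A lists the classical results that we use.

**Definition 2.1.** A *code* consists of a compact metric space $Z$, a Borel probability measure $\mu$ on $Z$, and a continuous map $x:Z\to\mathbb R^n_+$ with $\|x(z)\|=1$. No coordinate may vanish $\mu$-almost everywhere. The vectors $x(z)$ are the *samples* and the functions $x_j$ are the *features*. The code has *range* $D$ if any two points at which a common feature is positive are at distance at most $D$.

A matrix with unit rows is the case of a finite $Z$ with uniform measure. Define the normalized features, their weights and the barycenters by
$$c_j=\frac{x_j}{\|x_j\|_{L^2(\mu)}},\qquad dv_j=c_j^2\,d\mu,\qquad \psi_j=\int x\,dv_j,\qquad \phi(z)=\sum_jx_j(z)^2c_j .$$

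**Definition 2.2.** The *locality* and *covering* of a code are
$$\mathrm{Loc}=\max_j\int\|x-\psi_j\|^2dv_j=\max_j\big(1-\|\psi_j\|^2\big),$$
$$\mathrm{Cov}=\max_z\mathrm{Cov}(z),\qquad \mathrm{Cov}(z)=\sum_jx_j(z)^2\|x(z)-\psi_j\|^2 .$$
Their counterparts in feature space are
$$\mathrm{Loc}^*=\max_z\sum_jx_j(z)^2\|c_j-\phi(z)\|^2,\qquad \mathrm{Cov}^*=\max_j\int\|c_j-\phi\|^2dv_j .$$
The code is *$\epsilon$-coherent* if $\mathrm{Loc},\mathrm{Cov}\le\epsilon$. It is *doubly $\epsilon$-coherent* if all four quantities are at most $\epsilon$.

**Remark 2.3.** These are the squared weights used in the algorithm and experiments of Gaukstad et al. Their definition bounds $\mathrm{Loc}$, $\mathrm{Cov}$, and the two starred quantities computed with unnormalized columns. Replace each feature by $m$ copies of $x_j/\sqrt m$. This preserves the sample geometry, $\mathrm{Loc}$ and $\mathrm{Cov}$, and divides their other two quantities by $m$. So for $\epsilon>0$, a matrix with unit rows is $\epsilon$-coherent in our sense exactly when some such splitting is $\epsilon$-coherent in theirs. If the columns also have unit length, their notion is double coherence.

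## 3 The Critical Coherence

**Theorem 3.1.** *Let $\epsilon_*=4-2\sqrt3$.*

1. *Let $\epsilon<\epsilon_*$. If $Z$ has an $\epsilon$-coherent code of range $D$, then $Z$ has a finite open cover by sets of diameter at most $2D$, with multiplicity at most $2^{14}(\epsilon_*-\epsilon)^{-6}$.*
2. *Let $\epsilon>\epsilon_*$ and $D>0$. Every compact metric space, after the addition of finitely many points, has an $\epsilon$-coherent code of range $D$.*

The Lebesgue covering theorem turns the first part into a bound on dimension.

**Corollary 3.2.** *If $Z$ contains the cube $[0,1]^N$, then every $\epsilon$-coherent code on $Z$ of range less than $1/2$ has $\epsilon\ge\epsilon_*-6N^{-1/6}$. In particular, coherence $1/2$ is impossible once $N$ exceeds an absolute constant.*

We prove a finer statement that treats locality and covering separately. The value $\epsilon_*$ is the fixed point in $[0,1]$ of
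$$E(a)=\frac12+\frac{(1-a)^2}{6}.$$

**Theorem 3.3.** *Let $a\in[0,1]$ and $\delta>0$. Suppose that a code has $\mathrm{Loc}\le a$ and $\mathrm{Cov}\le E(a)-\delta$. Then there are a finite open cover $\{U_\alpha\}$ of $Z$ and points $z_\alpha\in Z$ such that:*

1. *the multiplicity is at most $2^{14}\delta^{-6}$;*
2. *$\langle x(z),x(z_\alpha)\rangle>\delta^2/32$ for all $z\in U_\alpha$;*
3. *every set whose image under $x$ has diameter less than $\delta^2/32$ lies in some $U_\alpha$.*

*Proof sketch.* We greedily extract groups of features whose barycenters all correlate with one vector supported on the group. Each feature joins boundedly many groups, and the extracted vectors define the cover. If a sample correlates with none of them, its features can be ordered so that each barycenter predicts essentially only earlier coordinates. This forces the covering to be about $E(a)$ or more. Full proof in Appendix B.1.

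The third property gives the theorem content for finite matrices. For $t<\delta^2/64$, it places each simplex of the row complex $\mathrm{VR}_t$ inside a member of the cover. By Dowker's theorem, the inclusion of $\mathrm{VR}_t$ into the Dowker complex of the relation $\langle r,r'\rangle>\delta^2/32$ is therefore zero on homology in degrees at least $2^{14}\delta^{-6}$.

**Theorem 3.4.** *Let $a\in[1/2,1]$ and $\delta,D>0$. Every compact metric space, after the addition of finitely many points, has a code of range $D$ with $\mathrm{Loc}\le a+\delta$ and $\mathrm{Cov}\le E(a)+\delta$.*

*Proof sketch.* We stack partitions of unity at rapidly decreasing scales. A feature then predicts all coarser features, which realizes the ordering above. The added points move each barycenter to its optimal position. Full proof in Appendix B.2.

**Remark 3.5.** Taking $a=1$ shows that the critical value for covering alone is $1/2$. For this bound, neither unit length nor non-negativity is needed. Let $x:Z\to\mathbb R^n\setminus\{0\}$ be continuous, with each coordinate supported on a set of diameter at most $D$. Suppose that some points $\psi_j$ satisfy
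$$\sum_jx_j(z)^2\|x(z)-\psi_j\|^2\le(\tfrac12-\delta)\|x(z)\|^4\quad\text{for all }z.$$
Then $Z$ again has an open cover by sets of diameter at most $2D$ with multiplicity at most $2^{14}\delta^{-6}$. See Appendix B.1.

## 4 Circles and Tori

Even one-dimensional data cannot be made arbitrarily coherent.

**Proposition 4.1.** *If $Z$ is connected and two samples are orthogonal, then $\mathrm{Cov}\ge2/27$.*

*Proof sketch.* Two well-covered samples are either close or nearly orthogonal, and connectedness supplies an intermediate pair. Full proof in Appendix B.3.

For homogeneous sample geometry we can find the exact constant. For non-negative unit vectors $f,g\in L^2(\mathbb R^d)$, put
$$J(f,g)=\|f^2*g\|_2^2,\qquad \omega=2\cdot3^{-3/4}<0.878 .$$

**Theorem 4.2.** *If $d=1$, then*
$$J(f,g)+J(g,f)\le\frac{\pi^2}{6},$$
*with equality for $f=g=2^{-1/2}\operatorname{sech}$. In every dimension,*
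$$J(f,g)+J(g,f)\le1+8\omega^d,\qquad \frac13\le\sup_fJ(f,f)\le\frac13+4\omega^d .$$

*Proof sketch.* On the line, we bound the overlap of $f$ and its translate by $t$ using the probability that two independent draws from $f^2$ lie within $t$. That probability is uniformly distributed when $t$ is itself the distance between two such draws. Concavity extends the bound to two functions. In high dimensions we use the sharp Young inequality. Full proof in Appendix B.4.

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For a code on $\mathbb T^d$, let $G(t)$ be the uniform average of $\langle x(z),x(z+t)\rangle$ over $z$. The *inhomogeneity* of the code is
$$\iota=\max_{z,t}\big|\langle x(z),x(z+t)\rangle-G(t)\big| .$$
It depends only on the distances between samples. The features need not be translates of one another.

**Proposition 4.3.** *Let $f\in L^2(\mathbb R^d)$ be a non-negative unit vector and let $D>0$. There is a sequence of codes of range $D$ on $\mathbb T^d$, with uniform measure, along which $\iota\to0$ and all four quantities of Definition 2.2 tend to $1-J(f,f)$.*

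**Theorem 4.4.** *Every code of range less than $\pi/2$ on $\mathbb T^d$ satisfies*
$$\mathrm{Cov}\ge1-\frac{\pi^2}{12}-\iota\quad(d=1),\qquad\qquad \mathrm{Cov}\ge\frac12-4\omega^d-\iota\quad(d\ge1).$$
*If $\mu$ is uniform, $\mathrm{Loc}$ obeys the same bounds. The constant $1-\pi^2/12$ is sharp, even for double coherence.*

*Proof sketch.* Translates of $f$ on a fine grid give Proposition 4.3. For the lower bounds, the weighted mean of $\|\psi_j\|^2$ is within $\iota$ of a symmetric average of $J$ over all pairs of features. Full proofs in Appendix B.5.

**Remark 4.5.** The Vietoris–Rips complex of non-negative unit vectors is a simplex at $t=1/\sqrt2$. A $\sqrt\epsilon$-interleaving forces a bar to be matched only if it is longer than $2\sqrt\epsilon$. Such an interleaving can therefore certify a class of positive degree only if $\epsilon<1/8$. By Theorem 4.4, no code on the circle with range below $\pi/2$ and $\iota\le0.05$ meets this requirement.

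## 5 Topology of the Feature Space

Features do inherit topology at attainable values of $\epsilon$. Let $\mathcal C=\{c_1,\dots,c_n\}\subset L^2(\mu)$.

**Theorem 5.1.** *Let $Z\subset\mathbb R^N$ be compact with reach greater than $2D$. Suppose that a code of range $D$ on $Z$ has $\mathrm{Loc}^*\le\epsilon<1/2$. Whenever $\sqrt\epsilon<t\le t'<1/\sqrt2$, there are maps*
$$Z\longrightarrow|\mathrm{VR}_t(\mathcal C)|\hookrightarrow|\mathrm{VR}_{t'}(\mathcal C)|\longrightarrow Z$$
*whose composite is homotopic to the identity. Thus every homology class of $Z$ persists in the feature filtration throughout $(\sqrt\epsilon,1/\sqrt2)$.*

*Proof sketch.* We send a point to the features near its barycenter, and a feature to a point of its field. Full proof in Appendix B.6.

Apply Proposition 4.3 to a product of hyperbolic secants. The resulting codes on $\mathbb T^d$ have double coherence tending to $1-(\pi^2/12)^d$. For $d=1,2,3$ this is about $0.178$, $0.324$ and $0.444$, so the theorem applies to them.

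At $\epsilon=1/2$ no bar length can be guaranteed. Divide a circle into short arcs, use one feature per arc, and interpolate between neighbors on very short intervals. At most two features are active at once, so $\mathrm{Loc}^*\le1/2$. The features are nearly orthogonal, so $\mathrm{VR}_t(\mathcal C)$ has no edges until $t$ is arbitrarily close to $1/\sqrt2$.

## 6 Discussion

The attainable coherence depends on the dimension of the data. A homogeneous circle costs $1-\pi^2/12$. With small fields, every fixed value below $4-2\sqrt3$ becomes impossible in high enough dimension, including the whole range below $1/2$. This supports applying the coherence loss to blocks that encode low-dimensional factors, a direction that Gaukstad et al. propose. Their loss divides $\mathrm{Loc}$ and $\mathrm{Cov}$ by the squared mean distance between samples, which is at most $2$. For unit samples, our lower bounds therefore hold for their normalized scores after halving.

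Three questions remain open. First, the dimension bound in Theorem 3.1 is numerically very large, and we obtain an exponential rate only in the homogeneous setting of Theorem 4.4. Second, the critical value for *double* coherence on tori is located only between $4-2\sqrt3$ and $2/3$. Third, without homogeneity the optimal coherence of a circle with small fields is located only between $2/27$ and $1-\pi^2/12$. All of our constants refer to squared weights.

## A Preliminaries

**Lebesgue covering theorem** (see Hurewicz & Wallman, 1941). A finite open cover of $[0,1]^N$ in which no member meets two opposite faces has multiplicity at least $N+1$.

**Dowker's theorem** (Dowker, 1952; Björner, 1995). For a finite cover of a finite set, the complex of subsets contained in some member is homotopy equivalent to the nerve.

**Sharp Young inequality** (Beckner, 1975). On $\mathbb R^d$, we have $\|h_1*h_2\|_2\le\omega^d\|h_1\|_{4/3}\|h_2\|_{4/3}$, where $\omega=2\cdot3^{-3/4}$.

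**Reach** (Federer, 1959). If a compact set $Z\subset\mathbb R^N$ has reach greater than $r$, then the nearest-point projection onto $Z$ is well defined and continuous on the closed $r$-neighborhood of $Z$.

## B Proofs

For $\kappa,u\in[0,1]$, define
$$g_\kappa(u)=\max_{r\ge\sqrt\kappa}\big(2r\sqrt u-r^2\big)=u-(\sqrt\kappa-\sqrt u)_+^2 .$$
The maximum is attained at $r^2=\max(\kappa,u)$. The function $g_\kappa$ is increasing and at most $1$, and
$$1-\int_0^1g_\kappa(u)\,du=\frac12+\frac{\kappa^2}{6}=E(1-\kappa).\tag{1}$$

### B.1 The dimension bound

For $S\subseteq\{1,\dots,n\}$, let $x_S$ denote $x$ with the coordinates outside $S$ set to zero.

**Lemma B.1.** *Let $X\subset\mathbb R^n_+$ be a set of unit vectors, let $p_1,\dots,p_n\in\mathbb R^n$ have norm at most $1$, and let $\gamma>0$. There are finitely many vectors $y_\alpha=(x^\alpha)_{S_\alpha}$, with $x^\alpha\in X$, such that every $x\in X$ has the following properties.*

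1. *$\sum_\alpha\langle x,y_\alpha\rangle^2\le\gamma^{-2}$.*
2. *Either $\langle x,y_\alpha\rangle\ge\gamma^2$ for some $\alpha$, or there is a total order $\prec$ on the coordinates such that, for every $j$,*
$$\langle x,p_j\rangle<\|p_j\|\sqrt{u_j}+2\gamma,\qquad u_j=\sum_{k\prec j}x_k^2.\tag{2}$$

*Proof.* Start with $R_j=p_j$. Suppose that there are $x\in X$ and a non-empty set $S$ such that
$$\langle R_j,x_S\rangle\ge\gamma\quad\text{for every }j\in S.$$
Record $S_\alpha=S$ and $y_\alpha=x_S$, and replace $R_j$ by $R_j-\gamma y_\alpha$ for each $j\in S$. Repeat this step for as long as possible.

Each update lowers $\|R_j\|^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$. Hence each $j$ belongs to at most $\gamma^{-2}$ of the recorded sets, and the process stops. Cauchy–Schwarz gives
$$\sum_\alpha\langle x,y_\alpha\rangle^2\le\sum_\alpha\|x_{S_\alpha}\|^2\le\gamma^{-2},$$
which is the first property. At the end of the process,
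$$p_j=R_j+\gamma\sum_{\alpha:\,j\in S_\alpha}y_\alpha .$$

Now let $x\in X$ satisfy $\langle x,y_\alpha\rangle<\gamma^2$ for all $\alpha$. Since the process has stopped, every non-empty $S$ contains a $j$ with $\langle R_j,x_S\rangle<\gamma$. Start from the full set of coordinates and remove such an index repeatedly. Let $\prec$ be the order of removal, and put $S(j)=\{k:k\succeq j\}$.

Non-negativity gives $\langle y_\alpha,x_{S(j)}\rangle\le\langle y_\alpha,x\rangle<\gamma^2$. Therefore
$$\langle p_j,x_{S(j)}\rangle<\gamma+\gamma\cdot\gamma^{-2}\cdot\gamma^2=2\gamma .$$
The vector $x-x_{S(j)}$ has norm $\sqrt{u_j}$, and (2) follows. ∎

*Proof of Theorem 3.3.* Apply the lemma with $X=x(Z)$, $p_j=\psi_j$ and $\gamma=\delta/4$. Put $\kappa=1-a$, so that $\|\psi_j\|^2\ge\kappa$ for all $j$. If (2) held for a sample $x=x(z)$, then
$$1-\mathrm{Cov}(z)=\sum_jx_j^2\big(2\langle x,\psi_j\rangle-\|\psi_j\|^2\big)<\sum_jx_j^2\,g_\kappa(u_j)+4\gamma\le\int_0^1g_\kappa+\delta .$$
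The last step holds because the sum is a left Riemann sum of an increasing function. By (1), this contradicts $\mathrm{Cov}(z)\le E(a)-\delta$. So every sample has $\langle x(z),y_\alpha\rangle\ge\gamma^2$ for some $\alpha$.

Define
$$U_\alpha=\{z:\langle x(z),y_\alpha\rangle>\gamma^2/2\}.$$
These open sets cover $Z$. Since $\|y_\alpha\|\le1$ and $\gamma^2/2=\delta^2/32$, they have property 3. The first part of the lemma bounds the multiplicity by $4\gamma^{-6}=2^{14}\delta^{-6}$. Finally, choose $z_\alpha$ with $x(z_\alpha)=x^\alpha$. Since $x^\alpha\ge y_\alpha$ coordinatewise, property 2 follows. ∎

*Proof of Remark 3.5.* Take coordinatewise absolute values and put $\hat x=|x|/\|x\|$ and $p_j=|\psi_j|/\|\psi_j\|$, with $p_j=0$ if $\psi_j=0$. Then
$$\|x-\psi_j\|^2\ge\|x\|^2\big(1-\langle\hat x,p_j\rangle^2\big),$$
so the hypothesis gives $\sum_j\hat x_j^2\langle\hat x,p_j\rangle^2\ge\frac12+\delta$.

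Apply Lemma B.1 to these vectors with $\gamma=\delta/4$. Both $\langle\hat x,p_j\rangle$ and $\sqrt{u_j}$ lie in $[0,1]$, so (2) would imply $\langle\hat x,p_j\rangle^2<u_j+4\gamma$. This is impossible, since $\sum_j\hat x_j^2u_j\le\frac12$. Define $U_\alpha$ as above, using $\hat x$. Each of its points shares a non-zero coordinate with $z_\alpha$, and so lies within $D$ of $z_\alpha$. ∎

### B.2 Sharpness

*Proof of Theorem 3.4.* Let $Z_0$ be the given space and put $\kappa=1-a\le\frac12$. Choose an integer $L$ and $\eta\in(0,1)$ with $4/L+6\eta\le\delta$.

**The hierarchy.** We choose $D\ge D_1\ge\dots\ge D_L>0$ and maps $Y_1,\dots,Y_L$ inductively. The coordinates of $Y_\ell$ are the square roots of a finite partition of unity on $Z_0$ whose supports are non-empty and have diameter at most $D_\ell$. We call them the features of *level* $\ell$. By uniform continuity, we can choose $D_{\ell+1}$ so that each of $Y_1,\dots,Y_\ell$ varies by at most $\eta$ on sets of diameter at most $D_{\ell+1}$. On $Z_0$, set
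$$x=L^{-1/2}(Y_1,\dots,Y_L).$$

**The added points.** Put $\lambda_\ell=\max(\kappa,\ell/L)$. For a feature $j$ of level $\ell$, choose $z_j\in Z_0$ where it is positive, and let $e_j$ be its coordinate vector. Define the unit vector
$$q_j=\ell^{-1/2}\big(Y_1(z_j),\dots,Y_{\ell-1}(z_j),e_j,0,\dots,0\big).$$
Add $m$ points, said to be of level $\ell$, with samples
$$\sqrt{\lambda_\ell}\,q_j+\sqrt{1-\lambda_\ell}\;e_{j,r},\qquad r=1,\dots,m.$$
Here $e_{j,r}$ is a new *private* feature that vanishes at all other points. It is omitted if $\lambda_\ell=1$.

Place the added points above their base points $z_j$, at distinct positive heights in $Z_0\times[0,D]$ with the maximum metric. Identify $Z_0$ with height zero. A non-private feature that is positive at an added point is also positive at its base point. Hence the code has range $D$.

**The measure.** Give each added point of level $\ell$ mass proportional to $s^\ell$, and give $Z_0$ any measure of total mass proportional to $s^{L+1}$. Among the added points of level at most $\ell$, a feature $j$ of level $\ell$ is positive only at its own $m$ points. So $v_j$ tends to the uniform measure on those points as $s\to0$. Taking $m$ large and then $s$ small, we obtain
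$$\|\psi_j-\sqrt{\lambda_\ell}\,q_j\|\le\eta\tag{3}$$
for every non-private feature. Thus $1-\|\psi_j\|^2\le1-\lambda_\ell+2\eta\le a+\delta$. A private feature has variance zero and contributes nothing to the covering. This proves the bound on $\mathrm{Loc}$.

**The covering.** The non-private part of every sample has the form $\sqrt{\lambda_\ell}\,q$, where $q$ has $\ell$ non-zero blocks, each of squared norm $1/\ell$. For samples from $Z_0$ we have $\ell=L$. Each level $k\le\ell$ therefore carries weight $\lambda_\ell/\ell$.

Let $z$ be the base point of the sample, and let $i$ be an active feature of level $k$. Then $z$ and $z_i$ are within $D_k$. Comparing the first $k-1$ blocks gives
$$\langle q,q_i\rangle\ge\frac{k-1}{\sqrt{k\ell}}-\eta .\tag{4}$$
By (3),
$$\|x-\psi_i\|^2\le1+\lambda_k-2\sqrt{\lambda_\ell\lambda_k}\,\langle q,q_i\rangle+4\eta .\tag{5}$$

Suppose first that $\ell/L>\kappa$, so that $\lambda_\ell=\ell/L$. By (4), the right side of (5) is at most
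$$1-g_\kappa(k/L)+\frac{2}{\sqrt{kL}}+6\eta .$$
This expression is non-negative, so we may sum it over all $k\le L$ with weights $1/L$. A right Riemann sum of $g_\kappa$ is at least its integral. By (1), the covering of the sample is at most $E(a)+4/L+6\eta$.

Suppose next that $\ell/L\le\kappa$. Then the sample is an added one, and $\lambda_k=\kappa$ for all $k\le\ell$. Its only active feature $i$ of level $\ell$ has $q_i=q$. By (4), the weighted mean of $\langle q,q_i\rangle$ over its non-private features is at least
$$\frac1\ell\Big(1+\sum_{k<\ell}\frac{k-1}{\ell}\Big)-\eta=\frac12-\frac1{2\ell}+\frac1{\ell^2}-\eta\ge\frac7{16}-\eta .$$
These features have total weight $\kappa$. By (5), the covering is at most $\kappa+\kappa^2/8+6\eta$. Since $\kappa\le\frac12$, this is at most $E(a)+6\eta$. ∎

*Proof of Theorem 3.1.* The function $E$ is decreasing on $[0,1]$, and $E(\epsilon_*)=\epsilon_*$. If $\epsilon<\epsilon_*$, apply Theorem 3.3 with $a=\epsilon$ and $\delta=\epsilon_*-\epsilon$. By property 2, each $U_\alpha$ lies within $D$ of $z_\alpha$. If $\epsilon>\epsilon_*$, apply Theorem 3.4 with $a=\epsilon_*$ and $\delta=\epsilon-\epsilon_*$. ∎

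### B.3 Connected data

*Proof of Proposition 4.1.* For any two samples $x$ and $y$,
$$\langle x,y\rangle(x-y)=\sum_jx_jy_j(x-\psi_j)-\sum_jx_jy_j(y-\psi_j).$$
By Cauchy–Schwarz, each sum has norm at most $\sqrt{\mathrm{Cov}}$. Connectedness gives a pair with $\langle x,y\rangle=2/3$, and hence $\|x-y\|^2=2/3$. Squaring yields $8/27\le4\,\mathrm{Cov}$. ∎

### B.4 The convolution inequalities

Define the even functions
$$K_f(t)=\int f(s)^2f(s+t)^2ds,\qquad \beta_f(t)=\int f(s)f(s+t)\,ds.$$
Then $K_f$ is a probability density. Expanding the square gives
$$J(f,g)=\int K_f\,\beta_g .\tag{6}$$

*Proof of Theorem 4.2 for $d=1$.* For $t\ge0$, let $A_f(t)=\int_{-t}^tK_f$. This function is absolutely continuous and non-decreasing from $0$ to $1$. By (6), $J(f,g)=\int_0^\infty\beta_g\,dA_f$.

**Step 1: bounding the overlap.** Fix $t\ge0$. Let $\rho_0=f^2$ and $\rho_1=f(\cdot-t)^2$, with distribution functions $F_0$ and $F_1$. Put $u=F_0+F_1-1$. For independent $S,S'$ with density $\rho_0$,
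$$\int u(\rho_1-\rho_0)=\int(F_0\rho_1-F_1\rho_0)=\Pr(S<S'+t)-\Pr(S>S'+t)=A_f(t).$$
For $\lambda>0$, Cauchy–Schwarz in $\mathbb R^2$ gives
$$2\sqrt{\rho_0\rho_1}+\lambda u(\rho_1-\rho_0)\le\sqrt{1+\lambda^2u^2}\,(\rho_0+\rho_1).$$
We integrate, using $u'=\rho_0+\rho_1$ and writing $\lambda=\sinh\tau$:
$$2\beta_f(t)+A_f(t)\sinh\tau\le\int_{-1}^1\sqrt{1+\lambda^2u^2}\,du=\cosh\tau+\frac{\tau}{\sinh\tau}.\tag{7}$$
Define
$$\alpha(\tau)=\coth\tau-\frac{\tau}{\sinh^2\tau},\qquad b(\tau)=\frac{\tau}{\sinh\tau}.$$
Differentiation gives
$$\alpha'=\frac{2(\tau\cosh\tau-\sinh\tau)}{\sinh^3\tau}>0,\qquad \frac{b'}{\alpha'}=-\frac{\sinh\tau}{2}.$$
Thus $\alpha$ increases from $0$ to $1$. The function $B=b\circ\alpha^{-1}$ extends to a continuous concave function on $[0,1]$ with $B(0)=1$, $B'(0)=0$ and $B(1)=0$.

The right side of (7) equals $2b(\tau)+\alpha(\tau)\sinh\tau$. Choose $\tau$ with $\alpha(\tau)=A_f(t)$, passing to a limit in (7) if $A_f(t)\in\{0,1\}$. We obtain
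$$\beta_f(t)\le B(A_f(t)).\tag{8}$$

**Step 2: two functions.** For $r\in[0,1]$,
$$\int_0^\infty(A_g-r)_+\,dA_f+\int_0^\infty(A_f-r)_+\,dA_g\ \ge\int_0^\infty d\big[(A_f-r)_+(A_g-r)_+\big]=(1-r)^2 .$$
The last quantity equals $2\int_0^1(v-r)_+\,dv$. The convex function $h=1-B$ satisfies $h(v)=\int_0^1(v-r)_+h''(r)\,dr$. Integrating the inequality against $h''(r)\ge0$ and using (8), we find
$$2-J(f,g)-J(g,f)\ge\int_0^\infty h(A_g)\,dA_f+\int_0^\infty h(A_f)\,dA_g\ge2\int_0^1h .$$
Hence $J(f,g)+J(g,f)\le2\int_0^1B$.

**Step 3: the constant.** One checks by differentiation that
$$3b\alpha'=\frac{\tau}{\sinh\tau}+\frac{d}{d\tau}\left[\frac{\tau\cosh\tau}{\sinh^2\tau}+\frac1{\sinh\tau}-\frac{2\tau^2}{\sinh^3\tau}\right].$$
The bracket tends to zero at $0$ and at $\infty$. Therefore
$$\int_0^1B=\frac13\int_0^\infty\frac{\tau\,d\tau}{\sinh\tau}=\frac23\sum_{k\ge0}\frac1{(2k+1)^2}=\frac{\pi^2}{12}.$$
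For $f=2^{-1/2}\operatorname{sech}$, the substitution $v=\tanh s$ gives $\beta_f=b$ and
$$A_f(t)=\tfrac12\int\tanh(s+t)\operatorname{sech}^2s\,ds=\alpha(t).$$
So $J(f,f)=\int_0^\infty b\,d\alpha=\pi^2/12$. ∎

*Proof of Theorem 4.2 for general $d$.* Write
$$a_0=f(s)^2,\quad a_1=f(s+t)^2,\quad b_0=g(r)^2,\quad b_1=g(r+t)^2 .$$
By (6), $J(f,g)=\iiint a_0a_1\sqrt{b_0b_1}\,ds\,dr\,dt$.

Consider one of the four regions $b_k\ge a_i$. There the integrand is at most $a_i^{3/4}b_k^{3/4}a_{1-i}\,b_{1-k}^{1/2}$. Up to reflections of the factors, the integral of this expression over all $(s,r,t)$ is $(f^{3/2}*g^{3/2}*f^2*g)(0)$. By the sharp Young inequality, it is at most
$$\omega^d\|f^{3/2}\|_{4/3}\|g^{3/2}\|_{4/3}\|f^2\|_1\|g\|_2=\omega^d .$$

On the remaining region, use $\sqrt{b_0b_1}\le(b_0+b_1)/2$. Let $S,S',R$ be independent with densities $f^2,f^2,g^2$. We obtain
$$J(f,g)\le\Pr\big[g(R)<\min(f(S),f(S'))\big]+4\omega^d .$$
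The events $g(R)<f(S)$ and $f(S)<g(R)$ are disjoint, which gives the bound on $J(f,g)+J(g,f)$. If $f=g$, the probability is at most $1/3$ by symmetry.

For the lower bound, let $f=L^{-1/2}\sum_{\ell\le L}f_\ell$. Here the $f_\ell$ are $L^2$-normalized dilates of a non-negative bump on an annulus, with disjoint supports and decreasing radii. As the ratios of successive radii tend to zero, $\|f_\ell^2*f_k-f_k\|_2\to0$ for $\ell>k$. Discarding the other terms of $f^2*f$, which are non-negative, gives
$$J(f,f)\ge L^{-3}\sum_{k\le L}(L-k)^2-o(1).$$
The main term tends to $1/3$ as $L\to\infty$. ∎

### B.5 Codes on tori

*Proof of Proposition 4.3.* The quantity $J(f,f)$ is continuous in $f\in L^2$ and invariant under normalized dilations. By a diagonal argument, we may therefore assume that $f$ is continuous, with support of diameter less than $\min(D,\pi/2)$. We regard it as a function on $\mathbb T^d$.

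Let $\xi$ range over a cubical grid with cells of volume $h$, and set
$$x_\xi(z)=\frac{\sqrt h\,f(z-\xi)}{N(z)},\qquad N(z)^2=h\sum_\xi f(z-\xi)^2 .$$
As $h\to0$, the Riemann sums below converge uniformly, because $f$ is uniformly continuous. In particular $N\to1$, and
$$\langle x(z),x(z')\rangle=\beta_f(z-z')+o(1),\qquad \langle c_\xi,c_{\xi'}\rangle=\beta_f(\xi-\xi')+o(1).$$
Thus $\iota\to0$. It also follows that each of
$$\|\psi_\xi\|^2,\qquad\sum_\xi x_\xi(z)^2\langle x(z),\psi_\xi\rangle,\qquad\|\phi(z)\|^2,\qquad\int\langle c_\xi,\phi\rangle\,dv_\xi$$
tends uniformly to $\int K_f\beta_f=J(f,f)$. Expanding the squares in Definition 2.2 finishes the proof. ∎

*Proof of Theorem 4.4.* Suppose first that $\mu$ is uniform. Put $m_j=\int x_j^2\,d\mu$, so that $\sum_jm_j=1$. Each feature lifts to a function on $\mathbb R^d$ supported in a cube of side less than $\pi$. Let $f_j$ be this lift, normalized in $L^2(\mathbb R^d)$.

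The functions $K_{f_j}$ and $\beta_{f_j}$ vanish outside $(-\pi,\pi)^d$, and on that cube $G=\sum_km_k\beta_{f_k}$. Therefore
$$\|\psi_j\|^2=\iint\langle x(z),x(z')\rangle\,dv_j(z)\,dv_j(z')\le\iota+\int K_{f_j}G=\iota+\sum_km_kJ(f_j,f_k).$$
Averaging over $j$ gives
$$\int\mathrm{Cov}(z)\,d\mu=\sum_jm_j\big(1-\|\psi_j\|^2\big)\ge1-\iota-\frac12\sum_{j,k}m_jm_k\big(J(f_j,f_k)+J(f_k,f_j)\big).$$
Theorem 4.2 now yields the bounds for both $\mathrm{Cov}$ and $\mathrm{Loc}$.

A different measure changes $\mathrm{Cov}(z)$ only by moving the points $\psi_j$. Barycenters minimize mean squared distance, so this cannot lower the uniform average of $\mathrm{Cov}(z)$. Sharpness follows from Proposition 4.3 with $f=2^{-1/2}\operatorname{sech}$. ∎

### B.6 The feature complex

*Proof of Theorem 5.1.* Let $U_j=\{z:\|\phi(z)-c_j\|<t\}$. These open sets cover $Z$, since $\mathrm{Loc}^*<t^2$. If $U_j$ meets $U_k$, then $\|c_j-c_k\|<2t$. A subordinate partition of unity therefore defines a map $F:Z\to|\mathrm{VR}_t(\mathcal C)|$.

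For each vertex $c_j$, choose a point $z_j$ in the support of $\mu$ at which $x_j$ is positive. Coinciding vertices can be given the same point. Extend $c_j\mapsto z_j$ linearly to a map $H:|\mathrm{VR}_{t'}(\mathcal C)|\to\mathbb R^N$.

Adjacent vertices satisfy $\|c_j-c_k\|<\sqrt2$, so $\langle c_j,c_k\rangle>0$. The two features are then positive at a common point, which gives $\|z_j-z_k\|\le2D$. Thus the image of $H$ lies within $2D$ of $Z$, where the nearest-point projection $\Pi$ is continuous.

Let $z\in U_j$. Since $t<1$, we have $\langle\phi(z),c_j\rangle>0$. Some feature that is positive at $z$ therefore overlaps feature $j$, and so $\|z-z_j\|\le2D$. By convexity, $\|HF(z)-z\|\le2D$ for every $z$. The formula
$$(z,s)\mapsto\Pi\big((1-s)z+sHF(z)\big)$$
is a homotopy from the identity to $\Pi HF$. ∎
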